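# Label-Free Aggregation of Calibrated Agents: The Optimal Brier Regret Against Linear Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

In output-only vertical federated learning, a server combines the soft predictions of $n$ agents and never sees a label. Recent work shows that no such server can match the best fixed weighting of the agents, using uncalibrated agents and the zero-one loss. We determine what is possible when the agents are calibrated but arbitrarily dependent. Under the Brier loss, for $n\ge3$ agents and $T\ge\ln n$ rounds, the minimax regret against the best linear pool in hindsight is $\Theta(T^{1/3}(\ln n)^{2/3})$. If also $n\ge\sqrt T$, revealing every past label improves this by at most a constant factor. The optimal rate requires overruling unanimous agents: for $n\ge4$, label-free servers that respect unanimity have minimax regret $\Theta(\sqrt{T\ln n})$. The choice of loss is essential, already for three calibrated agents. On two labels, every non-quadratic proper loss forces linear regret on label-free servers. On $K$ labels, their minimax zero-one regret is exactly $(1-1/K)T$, the same as for random guessing.

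## 1 Introduction

In vertical federated learning (VFL), agents hold different features of the same examples. Anonymous (2026) studies a version in which the server receives only predictions and is compared with the best linear pool of those predictions. That paper proves that stationary rules can lose $0.305$ per round (its Proposition 3.3) and observes that no label-free rule is no-regret (its Remark A.1). It then develops trust-based voting without a regret guarantee.

Its model describes the agents as calibrated, but its hard instance is not: one agent reports certainty and is right a tenth of the time. This leaves open how well a label-free server can do with calibrated agents. We answer in three steps.

1. **A mechanism.** Under the Brier loss, a multiplicative trust update with slight extremization has regret $O(T^{1/3}(\ln n)^{2/3})$ for $T\ge\ln n$ (Theorem 3.1).
2. **Matching lower bounds.** One family of instances shows that this rate is optimal for $n\ge3$, and remains optimal with labels if also $n\ge\sqrt T$. For $n\ge4$, unanimity raises the label-free rate to $\sqrt{T\ln n}$ (Theorem 4.1).
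3. **Other losses.** For $n\ge3$, calibration does not help at all under the zero-one loss (Theorem 5.1). On two labels, no non-quadratic proper loss permits sublinear label-free regret (Theorem 5.2).

**Related Work:** With labels, exponentiated gradient competes with linear pools at regret $O(\sqrt{T\ln n})$ (Kivinen & Warmuth, 1997), and exp-concavity gives $O(n\ln T)$ (Hazan et al., 2007). For large sets of arbitrary predictors, the square-root rate is optimal (Tsybakov, 2003).

Our calibrated adversary comes from Neyman & Roughgarden (2023). They obtain $O(\sqrt T\log T)$ regret for logarithmic pools with labels, and suggest that calibration might also improve rates where vanishing regret is already possible. Theorem 3.1 confirms this for large $n$, without labels. Babichenko & Garber (2018) learn the Bayesian aggregate from labels under a structural assumption on the evidence. Guo et al. (2026) give no-regret algorithms against a robust benchmark derived from calibration. Our comparator is instead chosen with the true labels.

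Several ingredients are known. Linear pools of calibrated forecasts are underconfident (Ranjan & Gneiting, 2010), and Satopää & Ungar (2015) correct this by linear extremization. Satopää et al. (2017) use identity (1) below to fit an aggregator without outcomes. The disagreement term $V$ is the ambiguity of Krogh & Vedelsby (1995), and our potential argument is a second-order analysis in the style of Cesa-Bianchi et al. (2007). To our knowledge, the cube-root rate, the lower bounds and the characterisation of losses are new.

## 2 Setup

**The Protocol:** There are $n$ agents and $K\ge2$ labels, which we identify with the vertices of the simplex $\Delta_K$. In round $t$, reports $p_1^t,\dots,p_n^t\in\Delta_K$ and a label $y^t$ are drawn from a joint distribution that may depend on all earlier rounds. The server sees the reports and outputs $q^t\in\Delta_K$, possibly at random.

Write $\mathbb E_t$ for expectation given the earlier rounds. Our only assumption is that every agent is *calibrated*:
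$$\mathbb E_t[y^t\mid p_i^t]=p_i^t .$$
This holds whenever each agent reports the posterior of the label given its own features, however the features are correlated. It implies
$$\mathbb E_t\langle y^t,p_i^t\rangle=\mathbb E_t\|p_i^t\|^2. \tag{1}$$

**The Benchmark:** For a loss $\ell$, the *linear pool regret* is
$$R^T=\sum_{t=1}^T\ell(q^t,y^t)-\inf_{u\in\Delta_n}\sum_{t=1}^T\ell\Big(\sum_iu_ip_i^t,\;y^t\Big).$$
Anonymous (2026) uses the zero-one loss, which we treat in Section 5. Sections 3 and 4 use the Brier loss $\ell(q,y)=\|q-y\|^2$. The horizon $T$ is known to the server.

**Classes of Servers:** A *label-free* server sees only current and past reports. A *supervised* server also sees past labels. A *stationary* server applies a fixed rule to the current reports. A server is *unanimous* if it outputs $p$ whenever all agents report $p$. Any server that outputs a weighted average of the reports is unanimous, whatever its trust update.

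## 3 Extremized Trust

### 3.1 The Mechanism

The server keeps weights $w^t\in\Delta_n$, initially uniform, and has parameters $\eta\in(0,1/60]$ and $\alpha\ge0$. Dropping the round index, it computes
$$P=\sum_iw_ip_i,\qquad D_i=\|p_i-P\|^2,\qquad V=\sum_iw_iD_i .$$
It outputs the Euclidean projection of $(1+\alpha)P$ onto $\Delta_K$ and updates
$$w_i^{t+1}\propto w_i^t\,e^{\eta s_i},\qquad s_i=2\langle p_i,\,p_i-P\rangle+40\eta D_i .$$
The rule is label-free, and it is unanimous when $\alpha=0$.

### 3.2 Its Regret

**Theorem 3.1 (Upper bound).** *Let $n,K\ge2$ and $T\ge\ln n$. For calibrated agents under the Brier loss:*

*(i) with $\eta=\frac1{60}(\ln n/T)^{1/3}$ and $\alpha=30\eta$, we have $\mathbb ER^T\le121\,T^{1/3}(\ln n)^{2/3}$;*

*(ii) with $\eta=\frac1{60}(\ln n/T)^{1/2}$ and $\alpha=0$, we have $\mathbb ER^T\le121\sqrt{T\ln n}$.*

Learning the weights costs $O(\eta V)$ per round. By (1), extremizing gains at least $2\alpha V-\alpha^2$ in expectation. With $\alpha$ proportional to $\eta$, the gain cancels the cost and leaves regret of order $\ln n/\eta+\eta^2T$. Full proofs are in the appendices.

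Two agents are easier, so the condition $n\ge3$ in the next section is necessary.

**Proposition 3.2 (Two agents).** *For two calibrated agents under the Brier loss, some unanimous label-free server has $\mathbb ER^T\le5+42\ln(1+2T)$.*

## 4 The Rates Cannot Be Improved

### 4.1 Lower Bounds

**Theorem 4.1 (Lower bounds).** *Let $K\ge2$, $n\ge3$, $T\ge\ln n$ and $c=2^{-15}$, and use the Brier loss. For each server below, there is a calibrated, finitely supported distribution whose i.i.d. rounds force the stated regret.*

*(i) Any label-free server: $\mathbb ER^T\ge c\,T^{1/3}(\ln n)^{2/3}$.*

*(ii) Any supervised server, if $n\ge\sqrt T$: $\mathbb ER^T\ge c\,T^{1/3}(\ln n)^{2/3}$.*

*(iii) Any unanimous label-free server, if $n\ge4$: $\mathbb ER^T\ge c\sqrt{T\ln n}$.*

*(iv) Any stationary server: $\mathbb ER^T\ge cT$.*

Parts (i)–(iii) match Theorem 3.1 up to absolute constants in both $n$ and $T$. For fixed $n\ge3$, labels reduce the regret from order $T^{1/3}$ to $O(\ln T)$. Once $n\ge\sqrt T$, they do not change its order.

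### 4.2 The Hard Instances

We use two labels. Encode the label as $Y\in\{\pm1\}$ and a report by the mean $Z\in[-1,1]$ that it assigns to $Y$. The Brier loss becomes $(Z-Y)^2/2$.

Fix integers $k,m\ge1$ and reals with $0<\lambda\le v/4\le1/16$. Put
$$\mu=\frac{1-\lambda}2,\qquad \phi=\frac{\lambda}{k\mu},\qquad a=v+\frac\lambda\mu .$$
Then $\mu\ge1/3$, $\phi\le v$ and $a\le2v$.

There is one *reference agent*, and one *pair* of agents for each $(b,j)\in[k]\times[m]$. Any further agents copy the reference agent. The hidden parameter is $\theta=(\theta_1,\dots,\theta_k)$, where each block $\theta_b$ lies in $\{\pm e_1,\dots,\pm e_m\}\subset\mathbb R^m$. Under $\mathcal D_\theta$, each round has one of three types.

- **Signal** (probability $\lambda$). Draw independent uniform signs $\sigma_{bj}$. Both members of pair $(b,j)$ report $\sigma_{bj}/2$, and the reference agent reports $0$. The label has conditional mean $\langle\theta,\sigma\rangle/(2k)$.
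- **Split** (probability $\mu$). Independently, pair $(b,j)$ *splits* with probability $v+\phi\theta_{bj}$, reporting $(\frac12,-\frac12)$ or $(-\frac12,\frac12)$ with equal probability. Otherwise it reports $(0,0)$. The reference agent reports $0$. The label has conditional mean $0$.
- **Anchor** (probability $\mu$). Draw a uniform sign $\varepsilon$. All pair members report $\varepsilon/2$. The label has conditional mean $\varepsilon(1+a)/2$, which the reference agent reports.

For part (iii) we use a *unanimous variant*, in which a reference pair replaces the reference agent. This pair reports $(0,0)$ on signal rounds, splits with probability $a$ on split rounds, and reports $(\varepsilon/2,\varepsilon/2)$ on anchor rounds. Further agents copy one of its members.

To see where the exponent comes from, take $k=m=1$. Knowing $\theta$ is worth order $\lambda$ per round. Calibration forces the reports to leak $\theta$, but here it leaks only through a splitting frequency $v\pm\phi$. It therefore stays hidden while $\lambda\lesssim\sqrt{v/T}$. Raising $v$ hides it better, but lets the server gain order $v^2$ by extremizing on anchor rounds. The two effects balance at $v\asymp T^{-1/3}$. A unanimous server cannot collect that gain, so against it $v$ can be a constant.

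## 5 Other Losses Are Not Learnable Without Labels

Under the zero-one loss, a forecast is charged $1$ if its most probable label is wrong. Ties may be broken in any fixed way.

**Theorem 5.1 (Zero-one loss).** *Let $K\ge2$, $n\ge3$ and $\epsilon>0$. There are $K$ calibrated distributions such that, for every $T$, every label-free server has*
$$\mathbb ER^T\ge(1-1/K-\epsilon)\,T$$
*on i.i.d. rounds from one of them. Uniform guessing always has $\mathbb ER^T\le(1-1/K)T$.*

This raises the constant $0.305$ of Anonymous (2026) to its optimal value. It holds for calibrated agents and for all label-free servers, stationary or not.

Now let $y\in\{0,1\}$, and identify a forecast with the probability $q$ of label $1$. For a loss with values in $[0,\infty]$, write $\ell(q,r)=r\ell(q,1)+(1-r)\ell(q,0)$. The loss is *proper* if $\ell(r,r)\le\ell(q,r)$ for all $q\in[0,1]$ and $r\in(0,1)$. Call it *quadratic* if $\ell(q,y)=C(q-y)^2+B_y$ for all $q\in(0,1)$, with constants $C\ge0$, $B_0$ and $B_1$.

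**Theorem 5.2 (Only quadratic losses).** *Let $K=2$ and $n\ge3$. Let $\ell$ be proper, finite for $q\in(0,1)$, and not quadratic. There are $\delta>0$ and two calibrated distributions such that, for every $T$, every label-free server has $\mathbb ER^T\ge\delta T$ on i.i.d. rounds from one of them.*

The theorem needs no smoothness and covers the logarithmic and spherical losses.

## 6 Conclusion

With three or more calibrated agents, label-free aggregation against linear pools has optimal Brier regret of order $T^{1/3}(\ln n)^{2/3}$ for $T\ge\ln n$. With four or more, no label-free trust-weighted average attains this rate, because the server must sometimes be more confident than all its agents. Under the zero-one loss, no label-free rule improves on guessing in the worst case.

Our upper bounds assume exact calibration, and the instance in Theorem 5.1 uses reports close to uniform. We have not determined the rates under approximate calibration or under margin conditions.

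## A Proofs for Extremized Trust

We use a standard maximal inequality.

**Lemma A.1.** *For $i\in[N]$, let $\xi_i^t$ be determined by rounds $1,\dots,t$, with $\mathbb E_t\xi_i^t=0$ and $|\eta\xi_i^t|\le1/2$. Then $M_i=\sum_t(\xi_i^t-\eta(\xi_i^t)^2)$ satisfies $\mathbb E\max_iM_i\le(\ln N)/\eta$.*

*Proof.* Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, iterated conditioning gives $\mathbb Ee^{\eta M_i}\le1$. By Jensen's inequality, $e^{\eta\mathbb E\max_iM_i}\le\sum_i\mathbb Ee^{\eta M_i}\le N$. □

*Proof of Theorem 3.1.* We have $D_i\le2$ and
$$V=\sum_iw_i\|p_i\|^2-\|P\|^2=\sum_iw_i\langle p_i,p_i-P\rangle\le1 .$$
The weights depend only on earlier rounds, so (1) gives
$$\mathbb E_t\langle y,P\rangle=\mathbb E_t\big[\|P\|^2+V\big]. \tag{2}$$

**The weights.** The scores satisfy
$$\sum_iw_is_i=(2+40\eta)V,\qquad |s_i|\le(2+40\sqrt2\,\eta)\sqrt{D_i}\le3\sqrt{D_i}.$$
In particular $|\eta s_i|\le1$. Using $e^x\le1+x+x^2$ on this range,
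$$\ln\sum_iw_ie^{\eta s_i}\le\eta(2+49\eta)V .$$
The left sides telescope to $\ln\big(\frac1n\sum_i\exp(\eta\sum_ts_i^t)\big)$. Hence, for every $i$,
$$\sum_ts_i^t\le\frac{\ln n}\eta+(2+49\eta)\sum_tV^t. \tag{3}$$

**The unseen labels.** Let $\xi_i=2\langle y-P-p_i,\,p_i-P\rangle+2V$. Because $\langle P+p_i,p_i-P\rangle=\|p_i\|^2-\|P\|^2$, equations (1) and (2) give $\mathbb E_t\xi_i=0$.

The vectors $y$ and $P+p_i$ are nonnegative, so $\|y-P-p_i\|^2\le1+4$. Therefore
$$\xi_i^2\le40D_i+8V\le88,$$
and Lemma A.1 applies. Moreover,
$$2\langle y-P,p_i-P\rangle=\xi_i+s_i-40\eta D_i-2V\le(\xi_i-\eta\xi_i^2)+s_i+(8\eta-2)V. \tag{4}$$
By convexity, for every $u\in\Delta_n$,
$$\|P-y\|^2-\Big\|\sum_iu_ip_i-y\Big\|^2\le2\sum_iu_i\langle y-P,p_i-P\rangle .$$
Sum over $t$ and apply (4) and (3). On every realisation, the forecasts $P^t$ have regret at most
$$\max_iM_i+\frac{\ln n}{\eta}+57\eta\sum_tV^t .$$

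**Extremization.** Projection onto $\Delta_K$ does not increase the distance to $y$, so
$$\|q-y\|^2\le\|P-y\|^2+2\alpha\langle P,P-y\rangle+\alpha^2 .$$
By (2), the middle term has conditional mean $-2\alpha\,\mathbb E_tV$. Together with Lemma A.1, this gives
$$\mathbb ER^T\le\frac{2\ln n}\eta+(57\eta-2\alpha)\,\mathbb E\sum_tV^t+\alpha^2T .$$
In case (i), the middle term is nonpositive and the other two sum to $(120+\frac14)T^{1/3}(\ln n)^{2/3}$. In case (ii), $V^t\le1$ gives the bound $(120+\frac{57}{60})\sqrt{T\ln n}$. □

*Proof of Proposition 3.2.* Let $d=p_1-p_2$. The server keeps $w\in[0,1]$ and outputs $P=p_2+wd$. Put
$$g=2\langle P-p_1-p_2,\,d\rangle,\qquad A_t=1+\sum_{s\le t}\|d^s\|^2,$$
and let $w^{t+1}$ be $w^t-g^t/A_t$ clipped to $[0,1]$. Since $p_1+p_2-P\in\Delta_K$, we have $|g|\le2\|d\|$.

For $u\in[0,1]$, let $\xi_u=2(w-u)\langle p_1+p_2-y,d\rangle$. It has conditional mean zero by (1), and $\xi_u^2\le20(w-u)^2\|d\|^2\le40$. The one-round regret against $u$ is
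$$(w-u)g+\xi_u-(w-u)^2\|d\|^2\le\Big[(w-u)g-\tfrac12(w-u)^2\|d\|^2\Big]+\Big[\xi_u-\tfrac1{40}\xi_u^2\Big].$$
The update gives
$$(w^t-u)g^t\le\frac{A_t}2\big[(w^t-u)^2-(w^{t+1}-u)^2\big]+\frac{(g^t)^2}{2A_t}.$$
So the first brackets sum to at most $\frac12+2\sum_t\|d^t\|^2/A_t\le\frac12+2\ln(1+2T)$.

Each loss is $4$-Lipschitz in $u$, so restricting $u$ to multiples of $1/T$ costs at most $4$ in total. On this grid, Lemma A.1 bounds the expected maximum of the summed second brackets by $40\ln(T+1)$. Adding the three bounds proves the claim. □

## B Proof of Theorem 4.1

If $K>2$, give all but two labels probability zero. Projecting the server's output onto the corresponding edge of $\Delta_K$ cannot increase its loss, and preserves unanimity on these instances. We may therefore take $K=2$ and use the encoding of Section 4.2.

### B.1 Calibration

**Lemma B.1.** *Every agent is calibrated under $\mathcal D_\theta$, in both variants.*

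*Proof.* We check that $\mathbb E[(Y-Z)\mathbf 1\{Z=z\}]=0$ for each value $z$ of a report $Z$.

Take a member of pair $(b,j)$. It reports $0$ only on split rounds, where $Y$ has mean $0$. At $z=\frac12$, the signal, split and anchor rounds contribute
$$\frac\lambda4\Big(\frac{\theta_{bj}}k-1\Big)-\frac\mu4(v+\phi\theta_{bj})+\frac{\mu a}4=0,$$
by the definitions of $\phi$ and $a$. At $z=-\frac12$, all three terms change sign.

The reference agent reports the mean of $Y$ given the round type and, on anchor rounds, $\varepsilon$. It is therefore calibrated. For a member of the reference pair, the contributions at $\pm\frac12$ are $\mp\mu a/4$ and $\pm\mu a/4$, and those at $0$ vanish. □

### B.2 What the Server Can Learn

Draw the blocks $\theta_b$ independently and uniformly, and put $L=\ln(2m)$. We also show the server the type of each round, which can only help it. Let $H^t$ be its observations from rounds before $t$, taken to be empty for a stationary server. Let $\bar\theta^t=\mathbb E[\theta\mid H^t]$.

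**Lemma B.2.** *Let $\nu$ be a distribution on $N\ge2$ points and $u$ the uniform distribution. Then $\|\nu-u\|^2\le2\,\mathrm{KL}(\nu\|u)/\ln N$.*

*Proof.* We have $\mathrm{KL}(\nu\|u)=\sum_jf(\nu_j)$, where $f(x)=x\ln(Nx)-x+1/N$. By Taylor's formula,
$$f(x)=(x-1/N)^2\int_0^1\frac{(1-r)\,dr}{(1-r)/N+rx}.$$
The integral decreases in $x$. With $s=1-1/N$, its value at $x=1$ is
$$\frac{\ln N-s}{s^2}=\sum_{i\ge1}\frac{s^{i-1}}{i+1}\ge\frac12\sum_{i\ge1}\frac{s^i}i=\frac{\ln N}2 .$$
Summing over $j$ proves the claim. □

**Lemma B.3.** *We have $\mathbb E\|\bar\theta^t\|^2\le4T\kappa/L$, where $\kappa=\frac{4\lambda^2}{kv}$ for a label-free server and $\kappa=\frac{4\lambda^2}{kv}+\frac\lambda{4k}$ for a supervised server.*

*Proof.* Let $Q_\theta$ be the law of one round's observations, and define $Q_0$ by the same recipe with $\theta=0$. Without labels, these laws differ only in $k$ splitting probabilities. Bounding KL divergence by $\chi^2$ divergence,
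$$\mathrm{KL}(Q_\theta\|Q_0)\le\frac{\mu k\phi^2}{v(1-v)}=\frac{\lambda^2}{k\mu v(1-v)}\le\frac{4\lambda^2}{kv}.$$
Labels contribute only on signal rounds, where they add at most $\lambda\,\mathbb E[\langle\theta,\sigma\rangle^2]/(4k^2)=\lambda/(4k)$. Thus the mutual information satisfies $I(\theta;H^t)\le T\kappa$.

Let $\nu_b$ be the posterior of $\theta_b$. By Lemma B.2 with $N=2m$,
$$\|\bar\theta_b^t\|^2=\sum_j\big(\nu_b(e_j)-\nu_b(-e_j)\big)^2\le2\|\nu_b-u\|^2\le\frac4L\,\mathrm{KL}(\nu_b\|u).$$
Taking expectations gives $\mathbb E\|\bar\theta_b^t\|^2\le4I(\theta_b;H^t)/L$. Since the blocks are independent, $\sum_bI(\theta_b;H^t)\le I(\theta;H^t)$. □

### B.3 From Information to Regret

**Lemma B.4.** *Suppose $\mathbb E\|\bar\theta^t\|^2\le k/8$ for all $t\le T$. Then, averaged over $\theta$,*
$$\mathbb ER^T\ge T\Big(\frac{3\lambda}{64k}-\frac{v^2}4\Big).$$
*For a unanimous server on the unanimous variant, the term $v^2/4$ can be dropped.*

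*Proof.* Let $Z_0$ be the report of the reference agent, or the average report of the reference pair. We compare both the server and a suitable pool with $Z_0$.

**The server.** On split rounds, $Z_0$ is the conditional mean of $Y$ under every $\theta$, so no output has smaller expected loss. The same holds on anchor rounds of the first variant. On anchor rounds of the unanimous variant, a unanimous server outputs $Z_0$.

On signal rounds, $Z_0=0$ and $\sigma$ is independent of $(\theta,H^t)$. The mean of $Y$ given the server's information is therefore $\langle\bar\theta^t,\sigma\rangle/(2k)$. This has second moment $\mathbb E\|\bar\theta^t\|^2/(4k^2)\le1/(32k)$. Hence the server's output $q$ satisfies
$$\mathbb E(q-Y)^2\ge\mathbb E(Z_0-Y)^2-\frac{\lambda}{32k}. \tag{5}$$

**The pool.** Give each block weight $1/k$. If $\theta_b=e_j$, divide that weight equally between the members of pair $(b,j)$. If $\theta_b=-e_j$, put it on $Z_0$. Call the resulting pool $Z_\theta$, and let $k_+$ be the number of blocks of the first kind, so that $\mathbb Ek_+=k/2$.

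On signal rounds, $Z_\theta=\frac1{2k}\sum_{(b,j):\theta_{bj}=1}\sigma_{bj}$. Given $\theta$ and this round type,
$$\mathbb E[Z_\theta Y]=\mathbb E[Z_\theta^2]=\frac{k_+}{4k^2},$$
so $Z_\theta$ improves on $Z_0$ by $k_+/(4k^2)$. On split rounds, $Z_\theta=Z_0=0$. On anchor rounds, $Z_\theta$ is worse by at most $a^2/4\le v^2$, and it equals $Z_0$ in the unanimous variant. Since $\mu\le1/2$,
$$\mathbb E(Z_\theta-Y)^2\le\mathbb E(Z_0-Y)^2-\frac\lambda{8k}+\frac{v^2}2, \tag{6}$$
without the last term in the unanimous variant.

Subtract (6) from (5), halve to return to the Brier loss, and sum over rounds. The best pool in hindsight does at least as well as $Z_\theta$. □

### B.4 Choosing the Parameters

By Lemma B.3, the hypothesis of Lemma B.4 holds whenever
$$T\kappa\le kL/32. \tag{7}$$
A bound on the average over $\theta$ then holds for some fixed $\theta$. In cases (i)–(iii) we choose $m$ with $n^{1/3}\le2m\le n$, so that $\frac13\ln n\le L\le T$.

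For (i) and (ii), put
$$x=(T/L)^{1/3}\ge1,\qquad v=\frac1{64x},\qquad\lambda=16kv^2,$$
with $1\le k\le x$. Then $\lambda\le v/4\le1/16$, and
$$T\cdot\frac{4\lambda^2}{kv}=\frac{kL}{256},\qquad T\cdot\frac\lambda{4k}=\frac{xL}{1024}.$$
Whenever (7) holds, Lemma B.4 gives
$$\mathbb ER^T\ge Tv^2/2=2^{-13}T^{1/3}L^{2/3}\ge c\,T^{1/3}(\ln n)^{2/3}.$$

**(i)** Take $k=1$ and $m=\lfloor(n-1)/2\rfloor$. The instance needs $2m+1\le n$ agents, and (7) holds.

**(ii)** Take $m=\lfloor n^{1/3}\rfloor$ and $k=\lceil x/16\rceil\le x$. Then $T\kappa\le kL/256+kL/64$, so (7) holds. It remains to count agents. If $k=1$, then $2km+1\le n$ because $n\ge3$. If $k\ge2$, then $k\le x/8$, and $T\le n^2$ gives $x\le2n^{2/3}$. Hence $2km\le n/2$, and again $2km+1\le n$.

**(iii)** Use the unanimous variant with $k=1$, $m=\lfloor n/2\rfloor-1$, $v=1/4$ and $\lambda=\frac1{32}\sqrt{L/T}$. It needs $2m+2\le n$ agents, and $T\kappa=L/64$. Lemma B.4 gives $\mathbb ER^T\ge3\sqrt{TL}/2048\ge c\sqrt{T\ln n}$.

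**(iv)** Here $\bar\theta^t=0$. Take $k=m=1$, $v=1/64$ and $\lambda=16v^2$. Lemma B.4 gives $\mathbb ER^T\ge2^{-13}T$. □

## C Proof of Theorem 5.1

Uniform guessing has expected loss $(1-1/K)T$, which gives the upper bound. For the lower bound, three agents suffice, since any others can copy one of them.

**Construction.** Identify the labels with $\mathbb Z_K$. For $\sigma\in\mathbb Z_K$, define $b^\sigma,c^\sigma\in\mathbb Z^K$ by
$$b^\sigma(\sigma+j)=-j^2,\qquad c^\sigma(\sigma+j)=2Kj-j^2,\qquad j=0,\dots,K-1 .$$
All entries have absolute value at most $K^2$.

Fix $\delta\in(0,1)$ and a positive integer $M$. Agent $i$ has a feature $U_i\in\{0,\dots,M-1\}^K$. Let $\tilde U_i$ be $U_i$ with its mean coordinate subtracted from every coordinate. With $\beta=\delta/(3KM)$ and $\pi$ the uniform forecast, the reports are
$$p_1=\pi-\beta\tilde U_1,\qquad p_2=\pi+\beta\tilde U_2,\qquad p_3=\pi+\beta\tilde U_3 .$$
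For $s\in\{0,\dots,K-1\}$, the distribution $\mathcal D_s$ has two cases.

- With probability $1-\delta$, draw $U_1$ and $\sigma$ independently and uniformly. Set $U_2=U_1+b^\sigma$ and $U_3=U_1+c^\sigma$ modulo $M$. The label is $\sigma+s$.
- With probability $\delta$, draw the three features independently and uniformly. Draw the label from $\pi+\delta^{-1}\sum_i(p_i-\pi)$, which is a probability vector by the choice of $\beta$.

**Calibration.** Each $U_i$ is uniform in both cases, so it carries no information about the case. In the first case it is independent of $\sigma$, and hence of the label. In the second, the other two terms $p_j-\pi$ are independent of $U_i$ and have mean zero. Thus
$$\mathbb E[y\mid U_i]=(1-\delta)\pi+\delta\big(\pi+\delta^{-1}(p_i-\pi)\big)=p_i .$$

**The pool.** Use the weights $\big(\frac12,\frac12(1-\frac sK),\frac s{2K}\big)$. In the first case, no coordinate wraps around modulo $M$, except with probability at most $2K^3/M$. Without wraparound, $U_1$ cancels. Coordinate $\sigma+j$ of the pool is then a constant independent of $j$ plus
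$$\tfrac\beta2(2sj-j^2)=\tfrac\beta2\big(s^2-(j-s)^2\big).$$
This is uniquely maximised at $j=s$, which gives the true label. The pool's error is therefore at most $\delta+2K^3/M$.

**The server.** The law of the features, cases and values of $\sigma$ does not depend on $s$. Draw $s$ uniformly. In any round of the first case, the label is then uniform given all reports from all rounds. The server's error, averaged over $s$, is at least $(1-\delta)(1-1/K)$.

Some $s$ therefore gives regret at least $(1-1/K-2\delta-2K^3/M)T$. Taking $\delta$ small and $M$ large completes the proof. □

## D Proof of Theorem 5.2

### D.1 A Witness of Non-Quadraticity

For $q,r\in(0,1)$, let
$$g(q)=\ell(q,1)-\ell(q,0),\qquad d(r,q)=\ell(q,r)-\ell(r,r)\ge0 .$$
Since $d(r,q)+d(q,r)=(r-q)(g(q)-g(r))$, the function $g$ is nonincreasing and
$$d(r,q)\le|r-q|\,|g(r)-g(q)|. \tag{8}$$

**Lemma D.1.** *If $\ell$ is not quadratic, then $g$ has continuity points $a<b$ in $(0,1)$ with*
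$$J:=g\Big(\frac{a+b}2\Big)-\frac{g(a)+g(b)}2\ne0 .$$

*Proof.* Suppose not, and let $x_j\to x$ in $(0,1)$. The function $g$ has only countably many discontinuities. So we can choose $h_j\to h>0$ such that $x\pm h$ and all $x_j\pm h_j$ are continuity points. Then
$$g(x_j)=\tfrac12\big(g(x_j-h_j)+g(x_j+h_j)\big)\to\tfrac12\big(g(x-h)+g(x+h)\big)=g(x).$$
Hence $g$ is continuous and satisfies the midpoint equation everywhere. It follows that $g(q)=A-2Cq$ with $C\ge0$.

Put $H(q)=\ell(q,q)$. Then $d(r,q)=H(q)+(r-q)g(q)-H(r)$, so (8) gives $H'=g$. Consequently $\ell(q,y)=H(q)+(y-q)g(q)$ is quadratic, a contradiction. □

### D.2 Two Indistinguishable Distributions

**Construction.** Take $a,b,J$ from Lemma D.1. Let $o=(a+b)/2$ and $\tau=\min(a,1-b)/2$. Divide $[a,b]$ into $2M$ intervals of length $h$, and put $\beta=o-a+h/2$. Let $\epsilon>0$ satisfy $\epsilon\beta\le\tau$.

Consider the following atoms, with masses normalised by their total $W$.

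| Atoms | $(p_1,p_2)$ | Mass of each | $r$ | $\chi$ |
|---|---|---|---|---|
| Split | $(a,b)$ and $(b,a)$ | $\epsilon$ | $o$ | $+1$ |
| Centre | $(o,o)$ | $2\epsilon$ | $o$ | $-1$ |
| Inner, one per interval | $(u,u)$, with $u$ the endpoint nearer $o$ | $\epsilon$ | interval midpoint | $+1$ |
| Outer, one per interval | $(u,u)$, with $u$ the endpoint farther from $o$ | $\epsilon$ | interval midpoint | $-1$ |
| Left anchor | $(a,a)$ | $1$ | $a-\epsilon\beta$ | $0$ |
| Right anchor | $(b,b)$ | $1$ | $b+\epsilon\beta$ | $0$ |

Agent 3 and any further agents report $r$. Under $\mathcal D_s$, for $s=\pm1$, the label is $1$ with probability $r+s\tau\chi$.

**Calibration.** The signed masses $\text{mass}\cdot\chi$ cancel at every value of $r$. They also cancel at every value of $p_1$:

- At $a$ and at $b$, a split atom cancels an outer atom.
- At $o$, the centre atom cancels two inner atoms.
- At any other grid point, an inner atom cancels an outer atom.

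The same holds for $p_2$. Hence
$$\mathbb E[\chi\mid r]=\mathbb E[\chi\mid p_1]=\mathbb E[\chi\mid p_2]=0. \tag{9}$$

Next, the terms $\text{mass}\cdot(r-p_1)$ cancel at each interior grid point, where the nonzero ones are $\pm\epsilon h/2$. At $a$ they sum to $\epsilon(o-a)+\epsilon h/2-\epsilon\beta=0$, and the case of $b$ is symmetric. So $\mathbb E[r\mid p_1]=p_1$, and likewise for $p_2$. Together with (9), this shows that all agents are calibrated under both distributions.

**The pools.** Let $B=\mathbb E\,\ell(r,r)$. By (9), agent 3 has risk $B$ under both distributions. Under $\mathcal D_s$, the pool $P=(p_1+p_2)/2$ has risk
$$B+\mathbb E\,d(r,P)+s\tau\,\mathbb E[\chi g(P)].$$
Agents 1 and 2 differ only on split atoms, so (9) gives
$$\mathbb E[\chi g(P)]=\mathbb E\Big[\chi\Big(g(P)-\frac{g(p_1)+g(p_2)}2\Big)\Big]=\frac{2\epsilon J}W .$$
By (8) and the monotonicity of $g$,
$$W\,\mathbb E\,d(r,P)\le\frac{\epsilon h}2\big(g(a)-g(b)\big)+\epsilon\beta\big(g(a-\epsilon\beta)-g(a)+g(b)-g(b+\epsilon\beta)\big).$$
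Choose $M$ large and then $\epsilon$ small. Since $g$ is continuous at $a$ and $b$, the right side can be made at most $\tau\epsilon|J|$. For $s=-\operatorname{sign}J$, the pool $P$ then has risk at most $B-\tau\epsilon|J|/W$.

**The server.** The sequence of reports has the same law under both distributions. Averaged over $s$, the server's risk in each round is $\mathbb E\,\ell(q,r)$, which is at least $B$ by properness.

Compare the server with $P$ when $s=-\operatorname{sign}J$, and with agent 3 otherwise. Its regret, averaged over $s$, is at least $\delta T$ with $\delta=\tau\epsilon|J|/(2W)$. One of the two distributions therefore forces this regret. □
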